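# Noise-Tolerant On-line Prediction and the Dual Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic on-line prediction with a fixed class of boolean functions when up to $r$ outcomes are corrupted and $r$ is large. If the optimal noise-free mistake bound of the class is $k$, then its optimal bound under noise is known to lie between $2r+k$ and $2r+O(k+\sqrt{kr})$. We construct a class with $k\le 2$ on which the excess over $2r$ is $\Omega(r^{1/3})$. We also show that for every class with finite $k$ the excess is polynomially smaller than $\sqrt r$. In terms of the Littlestone dimension $s\ge1$ of the dual class, the largest possible excess has order $r^{(2^s-1)/(2^{s+1}-1)}$, up to a factor $(\log r)^{5/2}$ and constants depending on $s$. The lower bound applies to all deterministic conversion strategies, while the upper bound is proven for function classes. The same exponents hold for on-line discrepancy against an adaptive adversary.

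**Keywords:** On-line learning, mistake bounds, noise robustness, conversion strategies, dual Littlestone dimension, balancing games.

## 1. Introduction

In each trial of the model considered here, a deterministic algorithm is shown an observation, predicts a boolean outcome, and is then told the outcome. The algorithm knows a class $\mathcal F$ of functions, one of which is wrong on at most $r$ trials. We write $\mathrm{Opt}(\mathcal F,r)$ for the best achievable worst-case number of mistakes. The noise-free value $k=\mathrm{Opt}(\mathcal F,0)$ is the Littlestone dimension of the class (Littlestone, 1988).

Littlestone and Warmuth (1994) proved that $\mathrm{Opt}(\mathcal F,r)\ge 2r+k$ for every class with at least two functions. Cesa-Bianchi, Freund, Helmbold and Warmuth (1996) gave *conversion strategies* that turn a noise-free algorithm into a noise-tolerant one, as did Auer and Long (1999). For fixed $k$ the converted algorithms make $2r+O(\sqrt{r\log r})$ mistakes, and Cesa-Bianchi *et al.* asked for the gap to be narrowed. The best general upper bound we know for large $r$ is $2r+O(k+\sqrt{kr})$. It is due to Filmus, Hanneke, Mehalel and Moran (2023), who build on Alon *et al.* (2021).

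Filmus *et al.* also show that the optimal *randomized* bound is $r+\Theta(k+\sqrt{kr})$ for every class. That lower bound comes from the fluctuations of random outcomes and does not give a square-root term for deterministic algorithms. We know of no earlier class of finite dimension for which $\mathrm{Opt}(\mathcal F,r)-2r$ was shown to be unbounded.

We show that this excess can grow polynomially, but never as fast as $\sqrt r$. Its largest possible exponent is determined by the *dual dimension* $s$, the noise-free mistake bound of the problem in which functions and observations exchange roles. The exponent is

$$\gamma_s\stackrel{\rm def}{=}\frac{2^s-1}{2^{s+1}-1},\qquad\text{that is,}\quad \frac13,\ \frac37,\ \frac7{15},\ \dots$$

Theorem 1 gives a class of dual dimension $s$ with excess $\Omega(r^{\gamma_s})$. Theorem 2 shows that every class of dual dimension $s$ has excess $O(r^{\gamma_s}(\log r)^{5/2})$.

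The dual dimension is finite whenever $k$ is, so Theorem 2 improves the known bound polynomially for every fixed class. On the other hand, the classes of Theorem 1 have $k=O(\log s)$. Hence the possible improvement in the exponent is doubly exponentially small in $k$. Already for $k=3$, no deterministic conversion strategy can guarantee $2r+o(r^{31/63})$ mistakes.

Both proofs use a balancing game of the kind studied by Spencer (1977). Its off-line counterpart is combinatorial discrepancy, where exponents below $1/2$ for classes of bounded VC dimension go back to Matoušek, Welzl and Wernisch (1993). Their method needs all the observations in advance. For $m$ observations chosen on-line by an adaptive adversary, Alon *et al.* (2021) proved the bound $O(\sqrt{km})$. Cube-root lower bounds occur in the related edge orientation game of Ajtai *et al.* (1998).

Section 2 introduces the game and proves the lower bound. Section 3 gives the matching strategy and two consequences. Section 4 lists what remains open.

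**Notation.** Outcomes are $-1$ and $+1$, and $\mathcal F$ is a nonempty set of functions from a set $X$ of observations to $\{-1,+1\}$. The *dual class* $\mathcal F^*$ consists of the maps $f\mapsto f(x)$ on $\mathcal F$, one for each $x\in X$. The dual dimension of $\mathcal F$ is $\mathrm{Opt}(\mathcal F^*,0)$. If either of $\mathcal F$ and $\mathcal F^*$ has Littlestone dimension $d$, then the other has dimension at most $2^{2^{d+2}}$ (Bhaskar, 2021). The *hypothesis* of an algorithm is the function giving its next prediction on each possible observation. We use $\log$ for logarithms to base 2 and $\ln$ for natural logarithms, and $\mathbb N$ includes 0.

## 2. Lower bounds

Fix $s\ge1$. Let $X_s$ be the collection of subsets of $\mathbb N$ with at most $s$ elements. For $i\in\mathbb N$, let $f_i(x)=-1$ if $i\in x$ and $f_i(x)=+1$ otherwise. The class $\mathcal F_s$ consists of all the $f_i$, the function $-f_0$, and the two constant functions.

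THEOREM 1 *For every $s\ge1$, the class $\mathcal F_s$ has dual dimension $s$ and satisfies $\mathrm{Opt}(\mathcal F_s,0)\le1+\lfloor\log(s+2)\rfloor$. For fixed $s$ and $r\to\infty$,*

$$\mathrm{Opt}(\mathcal F_s,r)\ \ge\ 2r+\left(\tfrac12-o(1)\right)\left(\frac{2r}{s}\right)^{\gamma_s}.$$

The proof uses two lemmas.

### 2.1. *A balancing game*

Two players, Paul and Carol, play for a known number $m$ of rounds. In round $t$ Paul names an observation $x_t$ and Carol replies with a sign $y_t$. The *gain* of a function $f$ is $\sum_{t=1}^m y_tf(x_t)$. Paul wants some $f\in\mathcal F$ to have a large gain, and Carol wants to prevent this.

The connection with prediction is standard. It rests on updating only after mistakes, as in the conservative algorithms of Cesa-Bianchi *et al.* (1996).

LEMMA 1 *If Paul can force some $f\in\mathcal F$ to have gain at least $m-2r$, then $\mathrm{Opt}(\mathcal F,r)\ge m$. If Carol can force every gain to be less than $m-2r$, then $\mathrm{Opt}(\mathcal F,r)<m$.*

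**Proof:** A function has gain at least $m-2r$ exactly when it disagrees with at most $r$ of the signs. For the first claim, choose observations by Paul's strategy and let each outcome be the opposite of the algorithm's prediction.

For the second claim, the algorithm stores a position of the game. Given $x$, it computes Carol's reply $y$ to the move $x$ and predicts $-y$. It appends $(x,y)$ to the position only if this prediction is wrong. If it made $m$ mistakes, every $f\in\mathcal F$ would be wrong on more than $r$ of those trials. ■

### 2.2. *A strategy for Paul*

Because the constant functions belong to $\mathcal F_s$, Carol must keep the running sum of her signs small. She must therefore tend to reply $-1$ when the sum is high. Paul exploits this by encoding the running sum in the observation.

LEMMA 2 *Let $b\ge3$ be an odd integer and let $B=b^{2^s-1}$. If $m\ge sbB^2$, then Paul can force some function in $\mathcal F_s$ to have gain at least $(B+1)/2$.*

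**Proof:** For $0\le j\le s$ let $B_j=b^{2^s-2^{s-j}}$, so that $B_0=1$ and $B_s=B$. For $1\le j\le s$, the number $B_{j-1}$ divides $B_j$, and $B_j^2/B_{j-1}=bB$.

Call an integer a *coin* if it equals $dB_{j-1}$ for some $1\le j\le s$ and some integer $1\le d<B_j/B_{j-1}$. By mixed-radix expansion, every integer in $[0,B)$ is a sum of at most $s$ distinct coins. The sum of all the coins is at most

$$\sum_{j=1}^s\frac{B_{j-1}}2\left(\frac{B_j}{B_{j-1}}\right)^2=\frac{sbB}2.\tag{1}$$

Let $G=(B-1)/2$ and $S_t=y_1+\dots+y_t$. Until $|S_t|$ first exceeds $G$, Paul plays as $x_t$ a set of at most $s$ coins with sum $S_{t-1}+G$.

Suppose that at some point $S_t=\epsilon(G+1)$ with $\epsilon\in\{-1,+1\}$. Since 0 is not a coin, the constant $\epsilon$ and the function $\epsilon f_0$ have both gained $G+1$ so far. Paul plays $\{0\}$ in all remaining rounds. The two functions disagree on this observation, so the sum of their gains stays $2(G+1)$. One of them therefore finishes with gain at least $G+1$.

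Otherwise $|S_t|\le G$ for all $t\le m$. Let $Y_i=\sum_{t:\,i\in x_t}y_t$. From $S_t^2-S_{t-1}^2=2S_{t-1}y_t+1$ we get

$$\sum_{\text{coins } i} iY_i=\sum_{t=1}^m(S_{t-1}+G)y_t=\frac{S_m^2-m}2+GS_m\le\frac{3G^2-m}2.\tag{2}$$

The gain of $f_i$ is $S_m-2Y_i$. If all gains were at most $G$, then $Y_i\ge-G$ for every $i$. Inequalities (1) and (2) would then give

$$m\le 3G^2+sbBG<\tfrac34B^2+\tfrac12sbB^2<sbB^2,$$

contrary to the assumption on $m$. ■

**Proof of Theorem 1:** In the dual problem the target is a set of at most $s$ integers, and each nonconstant function asks whether a given integer belongs to it. An algorithm that assumes every new integer is absent makes at most $s$ mistakes. An adversary can force $s$ mistakes by asking about $s$ different integers. So the dual dimension is $s$.

To learn $\mathcal F_s$ without noise, predict $+1$ until the first mistake. At most $s+2$ functions then remain consistent. The Halving algorithm makes at most $\lfloor\log(s+2)\rfloor$ further mistakes.

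Finally, let $b$ be the largest odd integer with $sb^{2^{s+1}-1}\le2r$. For large $r$, Lemma 2 applies with $m=2r+(B+1)/2$, and Lemma 1 gives $\mathrm{Opt}(\mathcal F_s,r)\ge m$. Since $B=(1-o(1))(2r/s)^{\gamma_s}$, the theorem follows. ■

## 3. A matching prediction strategy

We now show that no class of dual dimension $s$ has a larger exponent than $\mathcal F_s$.

THEOREM 2 *For every $s\ge1$ there is a constant $C_s$ such that, for all classes $\mathcal F$ of dual dimension at most $s$ and all $r\ge2$,*

$$\mathrm{Opt}(\mathcal F,r)\le2r+C_s\,r^{\gamma_s}(\log r)^{5/2}.$$

This follows from the corresponding statement about the game.

THEOREM 3 *For every $s\ge1$ there is a constant $C'_s$ such that, for all classes $\mathcal F$ of dual dimension at most $s$ and all $m\ge2$, Carol has a deterministic strategy for the $m$-round game under which every $f\in\mathcal F$ has gain at most $C'_s\,m^{\gamma_s}(\log m)^{5/2}$.*

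If Paul had only a few different observations, Carol could alternate signs on each of them. In general she approximates each observation by a *guess*, obtained by running a learning algorithm for the dual class. She keeps the signs given to each guess nearly balanced, and she controls the approximation errors with exponential weights.

These two goals compete. They can be reconciled when the weight of the error is much smaller than the reciprocal of the number of guesses. We arrange the guesses in $s+1$ levels so that every observation is approximated this well at some level.

Throughout this section $\mathcal F$ and $m$ are fixed. All implied constants depend only on $s$.

### 3.1. *Experts and guesses*

We use the following result of Hanneke, Livni and Moran (2021). For a class $\mathcal F$ of finite Littlestone dimension, there are integers $K,L\ge1$, bounded in terms of that dimension, and a deterministic algorithm $A$ with two properties on every sequence consistent with a member of $\mathcal F$:

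- $A$ makes at most $K$ mistakes, and
- each hypothesis of $A$ is the majority vote of at most $L$ members of $\mathcal F$.

We call these members the *committee*. In our setting $K$ and $L$ are bounded in terms of $s$.

We expand $A$ into finitely many experts, following Cesa-Bianchi *et al.* (1996) and Ben-David, Pál and Shalev-Shwartz (2009). There is one expert for each $I\subseteq\{1,\dots,m\}$ with $|I|\le K$. It predicts with its own copy of $A$. After each round $t\in I$, and only then, it gives the copy the observation $x_t$ labeled with the opposite of its prediction. If this would make the copy's input inconsistent with $\mathcal F$, the update is skipped.

There are $N\le(m+1)^K$ experts, and each changes its committee at most $K$ times. Given $f\in\mathcal F$, run $A$ on the examples $(x_t,f(x_t))$, passing on only those on which it errs, and let $I$ be the set of these rounds. The corresponding expert disagrees with $f$ at most $K$ times. Hence

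$$\text{gain of } f\ \le\ 2K+\text{largest gain of an expert}.\tag{3}$$

Next, fix a deterministic algorithm $A^*$ that makes at most $s$ mistakes on the dual class. Its hypotheses are functions from $\mathcal F$ to $\{-1,+1\}$. A *guess of level $i$* is a sequence $\sigma$ of $i$ members of $\mathcal F$ on each of which $A^*$ errs in turn, for some target in $\mathcal F^*$. The labels of these examples are determined by $\sigma$, and so is the resulting hypothesis $g_\sigma$ of $A^*$. For $x\in X$ define the *error set*

$$R_\sigma(x)=\{f\in\mathcal F:\ g_\sigma(f)\ne f(x)\}.$$

For fixed $\sigma$, the family $\{R_\sigma(x):x\in X\}$ has the same VC dimension as $\mathcal F^*$, which is at most $s$.

To limit the number of guesses, we extend each guess only by members of a small set that meets all of its heavy error sets. The next lemma provides such sets even though the weights grow during the game.

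LEMMA 3 *There is an absolute constant $c$ such that the following holds. Let $\mathcal R$ be a family of subsets of $\mathcal F$ of VC dimension at most $s$, and let $0<\theta\le1\le Z$. Let $\nu_1\le\nu_2\le\cdots$ be finitely supported measures on $\mathcal F$, each of total mass at most $Z$. Then there are subsets $P_1\subseteq P_2\subseteq\cdots$ of $\mathcal F$, with $P_t$ chosen knowing only $\nu_1,\dots,\nu_t$, such that*

1. *$P_t$ meets every $R\in\mathcal R$ with $\nu_t(R)\ge\theta$, and*
2. *$|P_t|\le cs\,(Z/\theta)\log^3(4Z/\theta)$.*

The proof is in Appendix A.

### 3.2. *The strategy for Carol*

Let $Z=3(K+1)L$ and $\Lambda=cs\,Z\log^3(4Zm)$. Define

$$b=\left\lceil(5m\Lambda)^{1/(2^{s+1}-1)}\right\rceil,\qquad\delta=\frac\Lambda b,\qquad\eta=b^{-(2^s-1)},$$

and, for $0\le i\le s$,

$$D_i=b^{2^i-1},\qquad\theta_i=\frac{\delta}{D_i}=\frac{\Lambda}{b^{2^i}}.$$

Here $D_i$ will bound the number of guesses used at level $i$, and $\theta_i$ is the accuracy required at that level. The choice of $b$ gives

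$$5m\eta^2\delta\le1,\qquad \frac1\eta=O\!\left(m^{\gamma_s}(\log m)^{3/2}\right).\tag{4}$$

Gains never exceed $m$, so in proving Theorem 3 we may assume that $m$ is large in terms of $s$. Then $\eta\le1/2$ and $1/m\le\theta_i\le1$ for all $i$. In particular, Lemma 3 with threshold $\theta_i$ produces sets of size at most $\Lambda/\theta_i=b^{2^i}$.

Carol keeps an integer *balance* $\alpha_\sigma$ for each guess and an integer *score* $z_E$ for each expert $E$. All of these start at 0. Let $M_E$ be the largest value that $z_E$ has had so far, and put

$$w_E=\frac{e^{\eta M_E}}N,\qquad v_E=\frac{e^{\eta(2z_E-M_E)}}N.$$

Note that $v_E\le w_E$ and that $w_E$ never decreases.

At the start of round $t$, define the measure $\nu_t$ as follows. The mass of $f\in\mathcal F$ is the sum of the current weights $w_E$ over all experts $E$ whose committee has contained $f$ in one of the rounds $1,\dots,t$. These measures are nondecreasing in $t$, and

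$$\nu_t(\mathcal F)\le(K+1)L\sum_Ew_E.\tag{5}$$

For a guess $\sigma$ of level $i<s$, let $P_{\sigma,t}$ be the set given by Lemma 3 for the family $\{R_\sigma(x):x\in X\}$, the threshold $\theta_i$, and the measures $\nu_1,\dots,\nu_t$. Lemma 4 below verifies the required bound on their total mass. The strategy is shown in Figure 1.

> **Carol's strategy in round $t$**
>
> 1. Receive $x_t$. Let $\sigma$ be the empty guess and let $i=0$.
> 2. While $i<s$ and $\nu_t(R_\sigma(x_t))\ge\theta_i$, append to $\sigma$ a member of $P_{\sigma,t}\cap R_\sigma(x_t)$ and increase $i$ by 1.
> 3. For each expert $E$, let $a_E$ be its prediction on $x_t$. Let $\hat a_E$ be the result of its committee's vote when each member $f$ votes $g_\sigma(f)$ in place of $f(x_t)$. Put $d_E=(a_E-\hat a_E)/2$.
> 4. Reply $y_t=-1$ if $\ \sum_Ev_Ed_E+\eta\delta\,\alpha_\sigma>0$, and $y_t=+1$ otherwise.
> 5. Add $y_t$ to $\alpha_\sigma$. For each expert $E$, add $y_td_E$ to $z_E$.

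*Figure 1.* The balancing strategy.

### 3.3. *Analysis*

We use the potential

$$\Phi=\sum_E(w_E+v_E)+\eta^2\delta\sum_\sigma\alpha_\sigma^2.$$

Its first sum controls the running maxima of the scores, in the manner of pathwise proofs of Doob's inequality (Acciaio *et al.*, 2013).

LEMMA 4 *The strategy is well defined, and $\Phi\le3$ throughout the game. In every round, if step 2 ends at level $i$, then*

$$\sum_Ev_E|d_E|<\theta_i.\tag{6}$$

**Proof:** Initially $\Phi=2$. By (4) and induction, it suffices to show that a round starting with $\Phi\le3$ is well defined, satisfies (6), and increases $\Phi$ by at most $5\eta^2\delta$.

By (5) we have $\nu_t(\mathcal F)\le Z$. So Lemma 3 applies, and the intersections in step 2 are nonempty. Each function appended in that step is a mistake of $A^*$ for the target $x_t$, so $\sigma$ remains a guess.

If the loop ends with $i<s$, then $\nu_t(R_\sigma(x_t))<\theta_i$. If it ends with $i=s$, then $R_\sigma(x_t)$ is empty, because $A^*$ cannot make another mistake. Now $d_E\ne0$ only if the committee of $E$ has a member in $R_\sigma(x_t)$. In both cases, therefore,

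$$\sum_Ev_E|d_E|\le\sum_{E:\,d_E\ne0}w_E\le\nu_t(R_\sigma(x_t))<\theta_i.$$

We mark values after the round with primes, and claim that

$$w'_E+v'_E\le w_E+v_E\,e^{2\eta y_td_E}.\tag{7}$$

If $z'_E\le M_E$, this is an equality. Otherwise the left side is $2e^{\eta z'_E}/N$ and the right side is $(e^{\eta M_E}+e^{\eta(2z'_E-M_E)})/N$. In that case (7) is the inequality between the geometric and arithmetic means.

Since $e^u\le1+u+u^2$ for $|u|\le1$, summing (7) over the experts gives

$$\Phi'-\Phi\le2\eta y_t\Big(\sum_Ev_Ed_E+\eta\delta\,\alpha_\sigma\Big)+4\eta^2\sum_Ev_Ed_E^2+\eta^2\delta.$$

The first term is at most 0 by step 4. The second is at most $4\eta^2\delta$, by (6) and $\theta_i\le\delta$. ■

LEMMA 5 *For each $0\le i\le s$, at most $D_i$ guesses of level $i$ are visited during the game, and each of them satisfies $|\alpha_\sigma|\le1/(\eta D_i)$ at all times.*

**Proof:** There is one guess of level 0. For a guess $\sigma$ of level $i<s$, the sets $P_{\sigma,t}$ are nested and have at most $b^{2^i}$ members. So at most $b^{2^i}$ one-step extensions of $\sigma$ are ever visited. Since $D_ib^{2^i}=D_{i+1}$, the first claim follows by induction.

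The number $1/(\eta D_i)=D_s/D_i$ is a positive integer, and balances move in steps of 1. Suppose that step 2 ends at a guess $\sigma$ of level $i$ with $|\alpha_\sigma|=1/(\eta D_i)$. Then $\eta\delta|\alpha_\sigma|=\theta_i$. By (6), the expression in step 4 has the sign of $\alpha_\sigma$. Hence the balance moves toward 0. ■

**Proof of Theorem 3:** Fix an expert $E$, and write $a_{E,t}$ and $\hat a_{E,t}$ for the values computed in round $t$. At the end of the game its gain is

$$\sum_ty_ta_{E,t}=2z_E+\sum_ty_t\hat a_{E,t}.$$

Lemma 4 gives $w_E\le3$, so $z_E\le\ln(3N)/\eta$.

To bound the last sum, divide the rounds into at most $K+1$ intervals on each of which the committee of $E$ is fixed. Within one interval, $\hat a_{E,t}$ depends only on the guess at which step 2 ends. The rounds of the interval that end at $\sigma$ therefore contribute, up to sign, the net change of $\alpha_\sigma$ over the interval. By Lemma 5 the whole interval contributes at most

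$$\sum_{i=0}^sD_i\cdot\frac2{\eta D_i}=\frac{2(s+1)}\eta.$$

By (3), every $f\in\mathcal F$ has gain at most

$$2K+\frac{2\ln(3N)+2(K+1)(s+1)}\eta.$$

Since $\ln(3N)=O(\log m)$, the theorem follows from (4). ■

**Proof of Theorem 2:** Let

$$m=2r+1+\left\lfloor C'_s(3r)^{\gamma_s}(\log3r)^{5/2}\right\rfloor.$$

If $r$ is large in terms of $s$, then $m\le3r$. By Theorem 3, Carol can then force all gains to be less than $m-2r$, and Lemma 1 gives $\mathrm{Opt}(\mathcal F,r)<m$. Since $\mathrm{Opt}(\mathcal F,r)$ is nondecreasing in $r$, the remaining values of $r$ are covered by enlarging $C_s$. ■

### 3.4. *Consequences*

We first restate the bounds in terms of the noise-free mistake bound $k$. The case $k=1$ is simple. Restarting an optimal noise-free algorithm after every second mistake gives at most $2r+1$ mistakes, since each completed run contains a corrupted outcome.

COROLLARY 1 *For every $k\ge2$ there is an $\varepsilon_k>0$ such that every class with $\mathrm{Opt}(\mathcal F,0)\le k$ satisfies $\mathrm{Opt}(\mathcal F,r)\le2r+O(r^{1/2-\varepsilon_k})$ as $r\to\infty$, with an implied constant depending only on $k$. Any such $\varepsilon_k$ satisfies*

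$$\varepsilon_k\le\frac1{2^{2^k-1}-2}.$$

**Proof:** We have $\gamma_s=\frac12-1/(2^{s+2}-2)$. For the first claim, apply Theorem 2 with $s=2^{2^{k+2}}$ and take $\varepsilon_k=2^{-s-2}$. For the second, apply Theorem 1 with $s=2^k-3$, for which $1+\lfloor\log(s+2)\rfloor=k$. ■

The sequences consistent with $\mathcal F_s$ form a subsequence-closed set. The second claim therefore limits every deterministic conversion strategy in the sense of Cesa-Bianchi *et al.* (1996).

The second consequence concerns a family of subsets $T$ of $X$. Its *on-line discrepancy* is the least bound on $\sup_T|\sum_{t:\,x_t\in T}y_t|$ that Carol can guarantee after $m$ rounds. Its dual dimension is that of its indicator functions.

COROLLARY 2 *For fixed $s\ge1$, every family of dual dimension at most $s$ has on-line discrepancy $O(m^{\gamma_s}(\log m)^{5/2})$, and some such family has on-line discrepancy $\Omega(m^{\gamma_s})$.*

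**Proof:** Take the $\pm1$-valued indicators of the sets, their negatives, and the two constants. The added functions do not increase the dual dimension. Each sum $\pm\sum_{t:\,x_t\in T}y_t$ is the average of two gains, so Theorem 3 gives the upper bound.

For the lower bound, take the set $X_s$ together with the sets $\{x\in X_s:i\in x\}$ for $i\in\mathbb N$. In the notation of Lemma 2, every gain in $\mathcal F_s$ has the form $\pm S_m$ or $\pm(S_m-2Y_i)$. A gain of at least $(B+1)/2$ thus forces $|S_m|$ or some $|Y_i|$ to exceed $B/6$. Now take the largest $b$ allowed by that lemma. ■

## 4. Conclusions

For a fixed function class of finite Littlestone dimension, the deterministic excess over $2r$ is always polynomially smaller than $\sqrt r$. Among classes of dual dimension $s\ge1$, its largest exponent is exactly $\gamma_s$. Randomized prediction behaves differently, since its excess over $r$ has order $\sqrt r$ for every such class with at least two functions.

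Three questions remain.

- We do not know whether the logarithmic factor in Theorem 2 can be removed.
- In terms of $k$ alone, we have located the best $\varepsilon_k$ only between a triply and a doubly exponentially small quantity. A bound of $2^{O(k)}$ on the dual dimension would show that it is doubly exponentially small.
- Our strategy uses the class and its dual, whereas a conversion strategy is given only a noise-free algorithm. We do not know whether an exponent below $1/2$ can be achieved for arbitrary subsequence-closed sets of sequences.

## Appendix A

### Proof of Lemma 3

We use the theorem of Haussler and Welzl (1987). For a family of VC dimension at most $s$, a finitely supported probability measure, and $0<\epsilon\le1/2$, there is a set of $O((s/\epsilon)\log(1/\epsilon))$ points meeting every member of measure at least $\epsilon$. (This form of the bound is due to Blumer *et al.*, 1989.) Such a set is called an $\epsilon$-net. We combine it with the dyadic method of Bentley and Saxe (1980).

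Lay out the increments $\nu_1,\ \nu_2-\nu_1,\dots$ consecutively along the real line. An increment of mass $u$ at $f$ occupies an interval of length $u$ labeled $f$. At time $t$ the interval $[0,\nu_t(\mathcal F))$ is labeled, and $\nu_t(R)$ is the total length carrying labels from $R$.

Let $J=\lceil\log(4Z/\theta)\rceil\ge2$. A *block* is an interval $[q\ell,(q+1)\ell)$, where $q\in\mathbb N$ and $\ell=2^j\theta/2$ for some $0\le j<J$. As soon as a block of length $\ell$ is completely labeled, add to the current set an $\epsilon$-net for the distribution of its labels, with $\epsilon=\theta/(2J\ell)$.

Since $1/\epsilon=J2^j$, this net has $O(sJ^2\ell/\theta)$ points. The completed blocks of any one length have total length at most $Z$. Summing over the $J$ lengths gives $O(sJ^3Z/\theta)$ points, which proves part 2.

The interval $[0,\nu_t(\mathcal F))$ is a disjoint union of at most $J$ completed blocks and a remainder shorter than $\theta/2$. If $\nu_t(R)\ge\theta$, then labels from $R$ occupy length at least $\theta/(2J)$ in one of these blocks. The net of that block meets $R$, which proves part 1. ■
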